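# How precisely must weak correlations be known?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest entropy compatible with the firing rates and pairwise correlations of $N$ neurons is a standard measure of collective behavior. Azhar and Bialek expanded it to fourth order in the correlations, found this insufficient for retinal data, and argued that larger networks demand more samples. We ask how many orders and how many samples are needed in the worst case. We construct two networks with equal rates, all correlation coefficients $O(1/N)$, and pairwise moments that differ by at most $N^{-cN^2}$. One has maximum entropy $O(\ln N)$, while the other has extensive entropy, within $O(\ln N)$ of the independent value. Many of their cells fire rarely, with probabilities down to order $1/N^2$. Together with a matching upper bound, this shows that estimating the pairwise maximum entropy takes $\exp\Theta(N^2\ln N)$ samples in the worst case, although $O(2^N)$ suffice for the true entropy. A modification makes the two perturbation series agree exactly through order $cN$, or through order $cN^2$ if arbitrarily small rates are allowed. No resummation of these coefficients can recover the entropy in general.

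## I. Introduction

A network of $N$ neurons has $2^N$ patterns of spiking and silence, too many to sample. It has only about $N^2/2$ rates and pairwise correlations, each of which is easy to measure. The maximum entropy method works with these alone. The amount by which they force the entropy below that of independent cells is then used to quantify collective behavior [1].

When correlations are small it is natural to calculate this amount perturbatively [2–4]. Azhar and Bialek [2] multiplied all correlations by a factor $F$ and obtained the entropy through order $F^4$. They trusted the series when the total correction was negative and each term was less than 90% of its predecessor in magnitude, and found that retinal networks of realistic size fail this test. They also observed that correlations too small to be statistically significant can matter collectively, so that the length of an experiment must grow with $N$.

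One might hope that more orders, a good resummation, and a polynomial number of samples would remove these difficulties. There is some support for this hope. The asymptotic sampling bias of the maximum entropy is of order $N^2/K$ for $K$ samples from a pairwise model, though it can be larger for other distributions [5]. The maximum entropy problem is also well conditioned far from the boundary of the feasible moments [6], and everywhere if that boundary is described by inequalities with small integer coefficients [7].

The negative results closest to ours concern different questions. Finding the couplings is computationally hard [8], but this does not limit what data can reveal. The *minimum* entropy consistent with pairwise moments is always $O(\ln N)$ [9], but this says nothing about the maximum. Straszak and Vishnoi [7] used the ill-conditioned matrices of Alon and Vu [10] to force very large Lagrange multipliers, on a specially built set of integer vectors rather than in an Ising model.

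Here we construct networks with correlation coefficients $O(1/N)$, containing many rarely firing cells, that pass the test of Ref. [2] and yet lose almost all their entropy. The loss occurs in an interval of $F$ of width $N^{-cN^2}$, the narrowest possible up to the constant $c$. In the worst case, therefore, the pairwise maximum entropy needs far more samples than the true entropy, for which $O(2^N)$ are enough [11]. We know of no earlier superpolynomial lower bound for this estimation problem. We also show that even exact knowledge of many orders of the series leaves the entropy undetermined.

## II. Construction of the Networks

### A. The General Setting

A *network* is a distribution $P$ on $x\in\{0,1\}^N$, with rates $p_i$, variances $v_i=p_i(1-p_i)$ and correlation coefficients $C_{ij}$. Its *moments* are $\mu(P)=(\langle x_ix_j\rangle)_{i\le j}$, which include the rates. Writing $H$ for the entropy in nats and $P^{\rm ind}$ for independent cells with the same rates, we define

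$$S[P]=\max\{H(Q):\mu(Q)=\mu(P)\},\qquad S_P(F)=S[FP+(1-F)P^{\rm ind}].$$

The mixture has correlations $FC_{ij}$, so the series of Ref. [2] is the Taylor series

$$S_P(F)=S_0+\sum_{k\ge2}\Delta S_kF^k .$$

The function $S_P$ is concave and largest at $F=0$, hence nonincreasing on $[0,1]$. It is additive over mutually uncorrelated blocks of cells.

Norms are maximum norms, or the operator norms they induce. The positive constants $c,\kappa$ are absolute and may change between theorems. Two elementary facts will be used repeatedly.

*Small covariances are feasible.* Suppose $d$ cells have rates in $[p,1-p]$. Multiplying their independent distribution by

$$1+\sum_{i<j}\Gamma_{ij}\frac{(x_i-p_i)(x_j-p_j)}{v_iv_j},\qquad |\Gamma_{ij}|\le \frac{p^2}{d^2},\tag{1}$$

gives a distribution with the same rates and with covariances $\Gamma_{ij}$. The factor is positive because $|x_i-p_i|/v_i\le1/p$.

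*Constraints are inherited.* Let $\mu(Q)=\mu(P)$. If a quadratic polynomial vanishes on the support of $P$ and is nonnegative on that of $Q$, then it vanishes on the support of $Q$, since its mean is zero. Thus, for affine functions $\ell$ of the cells, $Q$ inherits from $P$:

- any equation $\ell=0$, using $\ell^2$;
- any condition $\ell\in\{0,1\}$ with $\ell$ integer valued, using $\ell(\ell-1)$;
- any relation $\ell_1\ell_2=0$ or $\ell_3=\ell_1\ell_2$ among functions already known to be binary. For the latter, use the penalty $\ell_1\ell_2-2(\ell_1+\ell_2)\ell_3+3\ell_3$ [12].

### B. Two Ingredients

The first ingredient has the desired entropy gap, but its moments agree only to polynomial accuracy.

**Lemma 1.** *For large $n$ there are networks $A,B$ on $d=13n+3$ cells with the same rates. Of these rates, $n$ equal $\frac12+O(1/n)$ and the others are $\Theta(1/n)$. The correlation coefficients of $A$ are $O(1/n)$, and*

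$$\|\mu(A)-\mu(B)\|=O(n^{-12}),\qquad S[A]=O(\ln n),\qquad H(B)\ge n\ln2-O(\ln n).$$

The second ingredient is an amplifier, in which a minute change in one set of moments permits a much larger change in another. Put $\varepsilon=n^{-n^2/3}$.

**Lemma 2.** *For large $n$ there are $m=\Theta(n)$ and a network $G_0$ on $(y,z)\in\{0,1\}^{2m}\times\{0,1\}^d$, with $\sum_i y_i=m$ always, such that:*

1. *Every distribution with the rates, $y$–$y$ moments and $y$–$z$ moments of $G_0$ also has its $z$–$z$ moments.*
2. *Given any $|\Gamma_{ij}|\le n^{-5}$ for $i<j$, some network $G_1$ has the rates and $y$–$z$ moments of $G_0$, has $y$–$y$ moments within $\varepsilon$ of those of $G_0$, and satisfies $\langle z_iz_j\rangle_{G_1}=\langle z_iz_j\rangle_{G_0}+\Gamma_{ij}$.*

The proofs are in Appendices A and B.

### C. The Pair of Networks

We use the cells $z$ and $y$, together with $n$ further cells $f$. The network $P_0$ is a mixture of three modes.

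| Mode | Probability | State of $(y,z)$ |
|---|---|---|
| I | $1-n^{-1}-n^{-4}$ | $y=0$ and $z\sim A$ |
| II | $n^{-1}$ | one uniformly chosen $y$ cell fires, and $z=0$ |
| III | $n^{-4}$ | $(y,z)\sim G_0$ |

In modes I and II exactly one $f$ cell fires, chosen uniformly and independently. In mode III none does. The purpose of mode II is to dilute the strong correlations of the amplifier.

The network $P_1$ has $B$ and $G_1$ in place of $A$ and $G_0$, with

$$\Gamma_{ij}=n^4(1-n^{-1}-n^{-4})\big(\langle z_iz_j\rangle_A-\langle z_iz_j\rangle_B\big)=O(n^{-8}).$$

This choice makes the $z$–$z$ moments of $P_0$ and $P_1$ equal. Their rates and all other moments agree as well, except for the $y$–$y$ pair moments, which differ by at most $\varepsilon$.

*The correlations are weak.* The $y$ cells have rates $\Theta(n^{-2})$. The $f$ cells and $d-n$ of the $z$ cells have rates $\Theta(1/n)$, and the remaining $n$ cells have rates $\frac12+O(1/n)$.

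A $y$ cell fires together with a given $y$ or $z$ cell with probability at most $n^{-4}$, and with a given $f$ cell with probability $O(n^{-3})$. Every pair containing a $y$ cell therefore has covariance $O(p_ip_j)$. The $f$–$f$ covariances are $O(n^{-2})$, and the $f$–$z$ covariances are $O(n^{-5})$. The $z$–$z$ covariances equal

$$(1-1/n)\,{\rm Cov}_A(z_i,z_j)+O(p_ip_j/n)+O(n^{-4}).$$

In every case, and in both networks,

$$|C_{ij}|=O\big(\min\{1/n,\sqrt{p_ip_j}\}\big).\tag{2}$$

*The entropy of $P_1$ is large.* The rates give $S_0=n\ln2+O(\ln n)$. By concavity,

$$H(P_1)\ge(1-2/n)H(B)\ge S_0-O(\ln n).$$

*The maximum entropy of $P_0$ is small.* Let $\mu(Q)=\mu(P_0)$, and set

$$t=1-\sum_i f_i,\qquad t'=\sum_i y_i-mt .$$

The distribution $Q$ inherits $t,t'\in\{0,1\}$, and then $tt'=0$ and $t'z_i=0$. It therefore has three modes, $t=t'=0$, $t'=1$ and $t=1$, with the probabilities in the table. In the first, $y=0$. In the second, exactly one $y$ cell fires and $z=0$.

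The products $y_iy_j$ with $i\ne j$ and $y_iz_j$ thus vanish unless $t=1$. Also, $\langle ty_i\rangle$ and $\langle tz_i\rangle$ are fixed by the moments. Hence $Q(\cdot\mid t=1)$ satisfies the hypothesis of Lemma 2(1), and has the $z$ moments of $G_0$. By subtraction, the first mode of $Q$ has the $z$ moments of $A$. Adding the entropies of the mode, of $f$, and of $(y,z)$ within each mode, we obtain

$$H(Q)\le\ln3+\ln n+S[A]+\ln(2m)+n^{-4}(2m+d)\ln2=O(\ln n).$$

### D. Remarks on the leading orders

We can also arrange that the fourth order calculation gives no warning. With $\bar\sigma_i=2p_i-1$ and sums over distinct ordered indices, the terms are [2,3]

$$\Delta S_2=-\tfrac14\sum C_{ij}^2,\qquad \Delta S_3=\tfrac16\sum C_{ij}C_{jl}C_{li}+\tfrac1{12}\sum C_{ij}^3\frac{\bar\sigma_i\bar\sigma_j}{\sqrt{v_iv_j}},$$

$$\Delta S_4=-\tfrac18\sum C_{ij}C_{jl}C_{lr}C_{ri}-\tfrac14\sum C_{ij}^2C_{il}^2-\tfrac1{384}\sum C_{ij}^4\frac{(1+3\bar\sigma_i^2)(1+3\bar\sigma_j^2)}{v_iv_j}.$$

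By Eq. (2), all three are $O(1)$.

Now consider a block of $n$ cells. With probability one half, a single uniformly chosen cell fires; otherwise the cells fire independently with rate $1/n$. Here $C_{ij}=-1/(2n-2)$, and the three terms tend to $-\frac1{16},-\frac1{32},-\frac1{96}$. We append a large fixed number of independent copies of this block to both networks, so that the copies dominate these terms. All entropies change by only $O(\ln n)$.

We have used $\Theta(n)$ cells. To obtain exactly $N$, take $n$ to be a small fixed fraction of $N$ and add independent cells of rate $1/n$. We have proved the following.

**Theorem 1.** *For every large $N$ there are networks $P_0,P_1$ of $N$ cells with the same rates, all in $[c/N^2,\,2/3]$, and with $S_0\ge cN$, such that:*

*(a) in both networks, $|C_{ij}|\le\kappa/N$ for all $i\ne j$;*

*(b) $\|\mu(P_0)-\mu(P_1)\|\le N^{-cN^2}$;*

*(c) $S[P_0]\le\kappa\ln N$, while $S[P_1]\ge H(P_1)\ge S_0-\kappa\ln N$;*

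*(d) in both networks, $\Delta S_2,\Delta S_3,\Delta S_4$ lie in $[-\kappa,0)$, with $|\Delta S_3|<0.9|\Delta S_2|$ and $|\Delta S_4|<0.9|\Delta S_3|$.*

## III. Results for the series and for finite samples

The series of the two networks are extremely close through many orders. Appendix C removes the remaining difference by appending a block of negligible entropy and tuning its correlations.

**Theorem 2.** *For every large $N$ there are two networks of $N$ cells, with the same rates and $S_0\ge cN$, that satisfy (a) and (c) and have exactly the same $\Delta S_k$ for all $k\le cN^2$. Some of their rates are $N^{-\Theta(N^2)}$. If all rates are required to be at least $c/N^2$, the same statement holds for $k\le cN$.*

Any rule that uses only the rates and these coefficients, such as a Padé or Borel–Padé approximant, errs by at least $S_0/2-O(\ln N)$ on one of the two networks.

We turn to the dependence on $F$ and to sampling. Put

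$$D=\tfrac12N(N+1),\qquad \Omega=(D+1)^2D^{D/2}=N^{(1/2+o(1))N^2}.$$

**Theorem 3.** *Let $N$ be large.*

1. *The network $P_0$ of Theorem 1 has $S_{P_0}(F)\ge S_0-\kappa\ln N$ for $0\le F\le1-N^{-cN^2}$, although $S_{P_0}(1)\le\kappa\ln N$.*
2. *Suppose an estimator based on $K$ independent samples is within $S_0/3$ of $S[P]$ with probability at least $2/3$, for every network obeying the rate bounds and condition (a) of Theorem 1. Then $K\ge N^{cN^2}$.*
3. *Conversely, every network has $S_P(F)-S_P(1)\le2\ln2$ for $0\le 1-F\le1/(N\Omega)$. Moreover, the empirical distribution $\hat P$ of $K=\lceil D(N\Omega)^2\rceil=N^{(1+o(1))N^2}$ independent samples satisfies $|S[\hat P]-S[P]|\le2\ln2$ with probability at least $3/4$.*

*Proof.* Let $\delta=\sqrt\varepsilon$. By Eq. (1) there is a network $P'$ with the rates of $P_0$ whose covariances are the off-diagonal entries of

$$\frac{1-\delta}{\delta}\,[\mu(P_0)-\mu(P_1)].$$

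The mixture $(1-\delta)P_1+\delta P'$ then has the same moments as

$$P_\delta=(1-\delta)P_0+\delta P_0^{\rm ind}.$$

Hence $S_{P_0}(1-\delta)\ge(1-\delta)H(P_1)$, and monotonicity gives part 1.

Both $P_0$ and $P_\delta$ belong to the class in part 2, and their maximum entropies differ by $S_0-O(\ln N)$. The estimator therefore distinguishes them with error probability at most $1/3$ under each. The total variation distance between the laws of $K$ samples is at most $K\delta$, so $K\ge1/(3\delta)$.

For part 3 we prove a bound of Hoffman type [13]. For any two networks $P,P'$,

$$|S[P]-S[P']|\le\big(1+N\Omega\,\|\mu(P)-\mu(P')\|\big)\ln2.\tag{3}$$

Let $Q$ attain $S[P]$. Let $\Phi(x)\in\{0,1\}^{D+1}$ list the monomials of degree at most two, including the constant. On the states where $P'\neq Q$, let $s_x$ be the sign of $P'(x)-Q(x)$. The vector $|P'-Q|$ belongs to the polyhedron

$$\Big\{\lambda\ge0:\ \sum_x\lambda_xs_x\Phi(x)=\langle\Phi\rangle_{P'}-\langle\Phi\rangle_Q\Big\}.$$

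It is therefore a convex combination $\lambda$ of vertices, plus a nonnegative vector.

Each vertex is supported on at most $D+1$ linearly independent columns. An invertible square submatrix of these columns has determinant at least one in magnitude. Its cofactors are at most $D^{D/2}$ in magnitude, by Hadamard's inequality. Cramer's rule now gives

$$\sum_x\lambda_x\le\Omega\,\|\mu(P)-\mu(P')\|.$$

The numbers $Q'(x)=Q(x)+s_x\lambda_x$ lie between $Q(x)$ and $P'(x)$, and form a distribution with the moments of $P'$. Fano's inequality, applied to a maximal coupling of $Q$ and $Q'$, gives

$$H(Q)-H(Q')\le\Big(1+N\sum_x\lambda_x\Big)\ln2.$$

Together with the same argument for $P'$, this proves Eq. (3).

Scaling by $F$ changes each moment by at most $1-F$, which gives the first assertion of part 3. The second follows from $\mathbb E\|\mu(\hat P)-\mu(P)\|^2\le D/(4K)$ and Markov's inequality. ∎

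Backing away from $F=1$ removes the difficulty, by the usual interior argument [6]. Suppose the rates lie in $[p,1-p]$, and let $r=p^2/(16N^2)$. By Eq. (1), every vector within $r$ of $\mu(P^{\rm ind})$ is feasible. So is every vector within $(1-F)r$ of the scaled moments. Since $S$ is concave and lies in $[0,N\ln2]$, a displacement of norm $u\le(1-F)r$ changes it by at most $Nu/[(1-F)r]$ bits. Thus $O(N^8p^{-4}(1-F)^{-2})$ samples determine $S_P(F)$ to one bit with probability at least $3/4$.

## IV. Discussion

Ref. [2] showed that statistically insignificant correlations can have collective effects, and drew the conclusion that experiments must lengthen with $N$. Theorem 3 settles the worst case of this growth for the maximum entropy, up to a constant in the exponent. Our examples have $N\langle C^2\rangle\to0$, and their first three corrections are bounded and decreasing. These diagnostics can therefore signal a failure of perturbation theory, but cannot certify its success.

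The obstruction is not confined to Taylor series. Diagrammatic resummations [3] use the whole matrix $C$, so Theorem 2 does not apply to them. By Theorem 1, however, any formula accurate to $S_0/3$ on both networks must change by an extensive amount when the moments change by $N^{-cN^2}$.

These are worst-case statements. The networks are engineered, they rely on sparsely firing cells, and the moments of $P_0$ lie on the boundary of the feasible set. We do not suggest that the retina behaves this way. The practical conclusion is that an error bar on the maximum entropy needs an assumption beyond weak correlations, or else should be attached to $S_P(F)$ with $F<1$. We have not determined the best constants, or whether agreement in Theorem 2 can be extended beyond order $N^2$.

## Appendix A: Proof of Lemma 1

We impose one random subset-sum equation, using its familiar hashing property [14].

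**Choice of the equation.** Let $\eta$ be a power of $\frac12$ with $\frac12n^{-20}<\eta\le n^{-20}$. Put $M=\eta^22^n$ and $W=\eta M$; both are integers for large $n$. Draw $w_0,\dots,w_n$ independently and uniformly from $\{0,\dots,M-1\}$. For $x\in\{0,1\}^n$ and $0\le k\le n$, define

$$T(x)=w_0+\sum_iw_ix_i,$$

$$a_k(x)=M\,\mathbf 1[T(x)=kM],\qquad b_k(x)=\frac MW\,\mathbf 1[0\le T(x)-kM<W].$$

Let $a=\sum_ka_k$ and $b=\sum_kb_k$. A bar denotes the uniform average over $x$, and $\phi$ is any monomial of degree at most two, possibly constant.

For $x\ne x'$ the residues of $T(x)$ and $T(x')$ modulo $M$ are independent and uniform. The variables $a(x)$ are thus pairwise independent, with mean one and variance at most $M$. Hence

$$\mathbb E\big(\overline{\phi a}-\overline\phi\big)^2\le M2^{-n}=\eta^2.\tag{A1}$$

Next put $g=a_k-b_k$. We bound $\mathbb E\,g(x)g(x')$ in three cases.

- If $x=x'$, it is at most $M+M/W\le2M$.
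- Suppose each of $x,x'$ has at least two ones where the other has zeros. Choose two such positions for each, and condition on all other weights. Then $T(x)$ and $T(x')$ are independent, and each is a constant plus two uniform weights. The probability mass function of such a sum changes by at most $M^{-2}$ between consecutive integers. Each conditional mean of $g$ is therefore at most $MW/M^2=\eta$ in magnitude, and their product is at most $\eta^2$.
- The remaining pairs form a fraction $O(n(3/4)^n)$. For them the magnitude is at most $4$, by independence of the residues.

For large $n$ it follows that

$$\mathbb E\big(\overline{\phi a_k}-\overline{\phi b_k}\big)^2\le4\eta^2.\tag{A2}$$

Equations (A1) and (A2) involve $O(n^3)$ differences. Summing their squares, we can fix weights for which every difference is at most $n^2\eta\le n^{-18}$ in magnitude. In particular, $\bar a=1+O(n^{-18})$ and $\bar b=1+O(n^{-17})$.

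**The two distributions.** Under $A$, draw $(x,k)$ with probability proportional to $a_k(x)$. Under $B'$, use $b_k(x)$. In both cases, given $(x,k)$, choose uniformly an integer triple in $[-L,L]^3$, where $L=2n$, subject to

$$\ell_1+\ell_2+\ell_3=k.$$

The cells are the $n$ bits of $x$ and the $3(4n+1)$ indicators $\mathbf 1[\ell_r=\ell]$.

Every moment of these cells has the form $\sum_k\gamma_k\langle\phi\,\mathbf 1_k\rangle$, where $\gamma_k\in[0,1]$ is the same for both distributions. Hence $\|\mu(A)-\mu(B')\|=O(n^{-17})$.

**Correlations under $A$.** The first and second moments of $x$ are within $O(n^{-18})$ of those of independent fair bits. Since $k=T(x)/M$, we also have ${\rm Var}\,k=O(n)$. Counting triples gives

$$\Pr(\ell_r=\ell\mid k)=\frac{2L+1-|k-\ell|}{3L^2+3L+1-k^2}.$$

This is $\Theta(1/n)$, and is Lipschitz in $k$ with constant $O(n^{-2})$. By Cauchy–Schwarz, the covariance of $x_i$ with an indicator is $O(n^{-3/2})$. Two distinct indicators fire together with probability $O(n^{-2})$. Dividing by the standard deviations shows that all correlation coefficients are $O(1/n)$.

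**Entropies.** Any distribution with the moments of $A$ inherits the linear equations stating that each $\ell_r$ has exactly one value and that $T(x)=M(\ell_1+\ell_2+\ell_3)$. It is therefore supported on at most

$$(2^n\bar a/M)(4n+1)^3=n^{O(1)}$$

states, so $S[A]=O(\ln n)$. Under $B'$, the vector $x$ is uniform on $2^n\eta\bar b$ states, so $H(B')\ge n\ln2-O(\ln n)$.

Finally, let $B=(1-n^{-12})B'+n^{-12}U$, where $U$ has independent cells with rates

$$p_i^{B'}+n^{12}\big(p_i^A-p_i^{B'}\big).$$

These lie in $[0,1]$ because the correction is $O(n^{-5})$. Then $B$ has exactly the rates of $A$, and its moments are within $O(n^{-12})$ of those of $A$. Concavity preserves the entropy bound. ∎

## Appendix B: Proof of Lemma 2

### 1. Nearly dependent matrices of rank one

We first construct a set $\mathcal T$ of $n^2+n+2$ pairs $\tau=(u,v)$, with $u,v\in\{1\}\times\{0,1\}^n$, in which only $O(n)$ distinct vectors occur. The matrices $uv^{\mathsf T}$ will be linearly independent. Nevertheless there will be coefficients $c_\tau$ and a member $\tau_*$ with

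$$\max_\tau|c_\tau|=c_{\tau_*}=1,\qquad \Big|\sum_{\tau}c_\tau u_iv_j\Big|\le\varepsilon\quad\text{for all }i,j.\tag{B1}$$

The alternating chain used for this is in the spirit of Podolskii's construction of perceptrons of large weight [15].

Alon and Vu [10] proved that the largest possible magnitude of an entry in the inverse of an invertible $n\times n$ binary matrix is $n^{(1/2+o(1))n}$. Take a matrix whose inverse has an entry $\Lambda$ with $|\Lambda|\ge n^{n/3}$. The column containing $\Lambda$ defines a linear function on $\{0,1\}^n$. It vanishes at the origin and at $n-1$ rows of the matrix. It equals $1$ at the remaining row $\xi_0$, and $\Lambda$ at a unit vector $\xi_1$.

Flipping the coordinates where $\xi_0$ and $\xi_1$ differ is an affine symmetry of the cube that exchanges these two points. Alternate between the original configuration and its image, and prepend a coordinate $1$ to every point. This gives vectors $\xi_b$, linear forms $\phi_b$ on $\mathbb R^{n+1}$, and sets $W_b$ of $n$ binary vectors, all depending only on the parity of $b$, such that

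$$W_b\text{ is a basis of }\ker\phi_b,\qquad \phi_b(\xi_{b-1})=1,\qquad \phi_b(\xi_b)=\Lambda.$$

Let $q_0=(1,0,\dots,0)$, and let $q_b$ be $1$ followed by the $b$th unit vector. These form a basis of $\mathbb R^{n+1}$. The set $\mathcal T$ consists of:

- $(\xi_0,q_0)$ and $(\xi_1,q_0)$;
- $(w,q_b)$ for $w\in W_b$ and $1\le b\le n$;
- the *links* $(\xi_b,\,q_b+q_{b+1}-q_0)$ for $0\le b<n$.

Suppose a combination of the matrices $uv^{\mathsf T}$ vanishes. Let $\gamma_b$ be the coefficient of link $b$, and put $\gamma_n=0$. Expanding the second factor in the basis $\{q_b\}$ and applying $\phi_b$ to the first gives

$$\gamma_{b-1}+\Lambda\gamma_b=0,\qquad 1\le b\le n.$$

All link coefficients therefore vanish. The other coefficients then vanish because each $W_b$, and the pair $\xi_0,\xi_1$, is linearly independent.

For the near dependence, instead put $\gamma_b=(-\Lambda)^{-b}$ for $0\le b\le n$, and give link $b<n$ the coefficient $\gamma_b$. The vector $\gamma_{b-1}\xi_{b-1}+\gamma_b\xi_b$ lies in $\ker\phi_b$, so we can subtract it from the $q_b$ component using $W_b$. The first two members of $\mathcal T$ cancel the $q_0$ component. What remains is $-\gamma_n\xi_nq_n^{\mathsf T}$, with entries at most $|\Lambda|^{-n}\le\varepsilon$ in magnitude. Since $\gamma_0=1$, dividing by the coefficient of largest magnitude gives Eq. (B1).

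### 2. The network $G_0$

Let $d'$ be the smallest power of two exceeding $d$. Taking $d$ nonconstant columns of the Sylvester–Hadamard matrix gives rows $h_1,\dots,h_{d'}\in\{\pm1\}^d$. The average of $h_s$ is zero, and the average of $h_sh_s^{\mathsf T}$ is the identity.

Draw $\tau=(u,v)\in\mathcal T$, an index $s\le d'$, and two bits $\alpha,\beta$, independently and uniformly. Define

$$\lambda=\mathbf 1[\tau=\tau_*],\qquad \chi=\alpha\beta\lambda,\qquad \rho=\langle\chi\rangle=\frac1{4|\mathcal T|}.$$

The $y$ cells are:

- the indicators of the possible values of $u$, of $v$, and of $s$, the last denoted $e_s$;
- the bit $\lambda$;
- the coordinates of $\alpha u$ and $\beta v$, whose first coordinates are $\alpha$ and $\beta$;
- the products $e_s\alpha$, $e_s\beta$ and $e_s\lambda$ for each $s$.

These are $m=\Theta(n)$ cells. We also include their complements, so that exactly $m$ cells fire. Moments involving complements are determined by the others and need no separate treatment. Finally, writing $\zeta_i=2z_i-1$, we set

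$$\zeta=(2\chi-1)h_s.\tag{B2}$$

This gives $\langle\zeta\rangle=0$ and $\langle\zeta\zeta^{\mathsf T}\rangle=I$.

Let $Q$ satisfy the hypothesis of part 1. It inherits the equations making $u,v,s$ well defined. It then inherits all the product relations defining the other $y$ cells, since each coordinate of $u$ or $v$ is a linear function of indicators, and $\lambda$ is a product of two indicators. The moments of the indicators force $\tau\in\mathcal T$ and make $s$ uniform. The matrix

$$\big\langle(\alpha u)(\beta v)^{\mathsf T}\big\rangle_Q=\sum_{\tau\in\mathcal T} Q(\tau,\alpha=\beta=1)\,uv^{\mathsf T}$$

consists of $y$–$y$ moments. Linear independence therefore gives $Q(\chi=1)=\rho$.

For $g\in\{\alpha,\beta,\lambda\}$, the expression $(e_s-e_sg)(1+h_{si}\zeta_i)$ is nonnegative and vanishes under $G_0$. It is quadratic in the cells and contains no $z$–$z$ product, so it vanishes under $Q$. Thus $\zeta=-h_s$ whenever $\chi=0$.

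The event $\zeta_i=h_{si}$ is consequently contained in the event $\chi=1$. Its probability is

$$\tfrac12\sum_s\big\langle e_s(1+h_{si}\zeta_i)\big\rangle=\rho,$$

so the two events coincide almost surely. Hence Eq. (B2) holds under $Q$, and $\langle\zeta\zeta^{\mathsf T}\rangle_Q=I$. This proves part 1.

### 3. The network $G_1$

Give $(\tau,\alpha,\beta)$ the probability

$$\rho\,\big[1+c_\tau(-1)^{\alpha+\beta}\big],$$

keep $s$ independent and uniform, and define the $y$ cells as before. Now $\chi=1$ has probability $2\rho$.

The laws of $(s,\tau,\alpha)$ and $(s,\tau,\beta)$ are unchanged, and every $y$ cell is a function of one of these triples. So the rates are unchanged. A $y$–$y$ moment can change only if it pairs a cell containing $\alpha$ with one containing $\beta$. The change is then an entry of $\rho\sum_\tau c_\tau uv^{\mathsf T}$ times a factor in $[0,1]$, and is at most $\varepsilon$ in magnitude.

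When $\chi=0$, set $\zeta=-h_s$. When $\chi=1$, draw $z$ independently of $s$, with rates $\frac12$ and covariances $\Gamma_{ij}/(2\rho)$. Equation (1) permits this, because these covariances are $O(n^{-3})$. We obtain $\langle\zeta\rangle=0$ and $\langle z_iz_j\rangle=\frac14+\Gamma_{ij}$.

It remains to compare $\langle y_j\zeta\rangle$. If $y_j$ does not involve $s$, this is zero in both networks. Otherwise $y_j=e_sg$ with $g\in\{1,\alpha,\beta,\lambda\}$, and $g\chi=\chi$. Then

$$\langle e_sg\,\zeta\rangle_{G_0}=\frac{h_s}{d'}\big(2\rho-\langle g\rangle\big)=-\frac{h_s}{d'}\big\langle g(1-\chi)\big\rangle_{G_1}=\langle e_sg\,\zeta\rangle_{G_1}.$$

This proves part 2. ∎

## Appendix C: Proof of Theorem 2

We append $N$ cells to each network of Theorem 1. Renaming the total number of cells, and adding one independent cell if it must be odd, changes only the constants.

We use a quantitative form of the implicit function theorem. Let $\Psi(g,\omega)$ be analytic in $N^{O(1)}$ variables, and bounded by $N^{O(1)}$ on a polydisc of radius $N^{-O(1)}$ about zero. Suppose that $\Psi(0,0)=0$ and that $Y=\partial_g\Psi(0,0)$ has $\|Y^{-1}\|\le N^{O(1)}$. Then $\Psi=0$ has an analytic solution $g(\omega)$, with $g(0)=0$ and $\|g\|\le1$, on a smaller polydisc of radius $r=N^{-O(1)}$. Indeed, Cauchy's estimates make $g\mapsto g-Y^{-1}\Psi(g,\omega)$ a contraction of a polynomially small ball. They also bound the homogeneous part of degree $j$ of $g$ by $r^{-j}$ on the unit polydisc.

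**The mismatch.** For the rates of Theorem 1, put $\psi_i=(x_i-p_i)/\sqrt{v_i}$. Tilt the independent distribution by

$$\exp\Big(\sum_i g_i\psi_i+\sum_{i<j}g_{ij}\psi_i\psi_j\Big),$$

and take $\Psi=(\langle\psi_i\rangle,\ \langle\psi_i\psi_j\rangle-C_{ij})$. The functions $\psi_i$ and $\psi_i\psi_j$ are orthonormal and bounded by $O(N^2)$, so the hypotheses hold with $Y=I$.

The standard identity $\partial S/\partial C_{ij}=-g_{ij}$ then gives $|\partial\Delta S_k/\partial C_{ij}|\le N^{O(k)}$ when all $|C_{ij}|\le1$. Therefore

$$\big|\Delta S_k[P_0]-\Delta S_k[P_1]\big|\le N^{O(k)}\varepsilon.\tag{C1}$$

**A tunable block.** Take $N$ cells with common rate $p$ and covariances $p^2\theta_{ij}$. By Eq. (1), these are feasible for $\|\theta\|\le N^{-2}$. Parametrize the pairwise model by the weights

$$p^{\sum_i x_i}\exp\Big(\sum_i h_ix_i+\sum_{i<j} J_{ij}x_ix_j\Big),$$

and take

$$\Psi=\big(\langle x_i\rangle/p-1,\ \ \langle x_ix_j\rangle/p^2-1-\theta_{ij}\big),\qquad g=(h,J),\quad\omega=(p,\theta).$$

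When all variables have modulus at most $N^{-3}$, the partition function is within $\frac12$ of one. The numerators of the two kinds of moments are divisible by $p$ and $p^2$, with bounded quotients. So $\Psi$ is analytic and bounded there, including at $p=0$, where

$$\Psi=\big(e^{h_i}-1,\ \ e^{h_i+h_j+J_{ij}}-1-\theta_{ij}\big).$$

The implicit function theorem applies, and $J_{ij}(0,\theta)=\ln(1+\theta_{ij})$. For small positive $p$ we have $\partial S/\partial\theta_{ij}=-p^2J_{ij}$. Cauchy's estimates in $\theta$ and $p$ now give, for $0<p\le r/2$ and $\|\theta\|\le1$,

$$\frac1{p^2}\frac{\partial\Delta S_{k+1}}{\partial\theta_{ij}}=\frac{(-\theta_{ij})^k}{k}+O\big(pN^{O(k)}\big).\tag{C2}$$

**Exact cancellation.** Select $R=\lfloor c'N^2\rfloor$ pairs, with parameters $\theta_1,\dots,\theta_R$, and set the other parameters to zero. Define

$$\mathcal G(\theta)=p^{-2}(\Delta S_2,\dots,\Delta S_{R+1}),\qquad \theta^*_a=\frac a{N^4},\qquad V_{ka}=\frac{(-\theta_a^*)^k}{k}.$$

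The nodes $0,\theta^*_1,\dots,\theta^*_R$ lie in $[0,1]$ and are $N^{-4}$ apart. Lagrange interpolation therefore gives $\|V^{-1}\|\le N^{O(R)}$.

By Eqs. (C1) and (C2), there is an absolute constant $\kappa'$ such that $X=N^{\kappa'R}$ has the following properties. The mismatch through order $R+1$ has norm at most $X\varepsilon$, and, in the range of Eq. (C2),

$$\|V^{-1}\|\le X,\qquad \|\partial\mathcal G(\theta)-V\|\le X\big(p+\|\theta-\theta^*\|\big).$$

Choose $p=X^{-3}$. For any $\|\nu\|\le\frac12X^{-4}$, the map

$$\theta\mapsto\theta-V^{-1}\big[\mathcal G(\theta)-\mathcal G(\theta^*)-\nu\big]$$

has derivative of norm at most $2/X\le\frac12$ on the ball $\|\theta-\theta^*\|\le X^{-3}$, and sends this ball into itself. Its fixed point is feasible and solves $\mathcal G(\theta)=\mathcal G(\theta^*)+\nu$.

We take

$$\nu_k=p^{-2}\big(\Delta S_{k+1}[P_0]-\Delta S_{k+1}[P_1]\big).$$

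Then $\|\nu\|\le X^7\varepsilon$, which is at most $\frac12X^{-4}$ if $c'$ is a sufficiently small absolute constant.

Append an independent block with parameters $\theta^*$ to $P_0$, and one with parameters $\theta$ to $P_1$. By additivity, the two series now agree exactly through order $R+1$. The blocks have independent entropy $o(1)$ and correlation coefficients at most $p$, so (a) and (c) persist.

**Polynomial rates.** For the last assertion of the theorem, take $p=1/N$ and select $R=\lfloor N/2\rfloor$ disjoint pairs. The moments determine the distribution of each pair, which has density $1+C\psi_1\psi_2$ relative to independence. Expanding its entropy gives

$$\Delta S_k=-\frac{(-C)^k\langle\psi^k\rangle^2}{k(k-1)},\qquad C=\frac{p\,\theta}{1-p}.$$

The Jacobian of $\mathcal G$ is then exactly

$$\Big[1-\Big(\frac{-p}{1-p}\Big)^k\Big]^2\,\frac{(-\theta_a)^k}{k}.$$

The prefactor lies in $[\frac12,2]$. Include it in $V$, so that $\|V^{-1}\|\le X$ and $\|\partial\mathcal G(\theta)-V\|\le X\|\theta-\theta^*\|$, with $X=N^{O(N)}$. Since $\|\nu\|\le N^2X\varepsilon\le\frac12X^{-4}$, the same contraction applies. The added blocks have independent entropy $O(\ln N)$, so (a) and (c) again persist. ∎

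## References

1. E. Schneidman, M. J. Berry II, R. Segev and W. Bialek, Weak pairwise correlations imply strongly correlated network states in a neural population. *Nature* **440**, 1007 (2006).
2. F. Azhar and W. Bialek, When are correlations strong? arXiv:1012.5987 (2010).
3. V. Sessak and R. Monasson, Small-correlation expansions for the inverse Ising problem. *J. Phys. A* **42**, 055001 (2009).
4. Y. Roudi, S. Nirenberg and P. E. Latham, Pairwise maximum entropy models for studying large biological systems: when they can and when they can't work. arXiv:0811.0903 (2008).
5. J. H. Macke, I. Murray and P. E. Latham, Estimation bias in maximum entropy models. *Entropy* **15**, 3109 (2013).
6. M. Singh and N. K. Vishnoi, Entropy, optimization and counting. *Proc. STOC* (2014).
7. D. Straszak and N. K. Vishnoi, Maximum entropy distributions: bit complexity and stability. arXiv:1711.02036 (2017).
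8. G. Bresler, D. Gamarnik and D. Shah, Hardness of parameter estimation in graphical models. arXiv:1409.3836 (2014).
9. B. F. Albanna, C. Hillar, J. Sohl-Dickstein and M. R. DeWeese, Minimum and maximum entropy distributions for binary systems with known means and pairwise correlations. *Entropy* **19**, 427 (2017).
10. N. Alon and V. H. Vu, Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory A* **79**, 133 (1997).
11. L. Paninski, Estimation of entropy and mutual information. *Neural Comput.* **15**, 1191 (2003).
12. I. G. Rosenberg, Reduction of bivalent maximization to the quadratic case. *Cahiers Centre Études Rech. Opér.* **17**, 71 (1975).
13. A. J. Hoffman, On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* **49**, 263 (1952).
14. R. Impagliazzo and M. Naor, Efficient cryptographic schemes provably as secure as subset sum. *J. Cryptology* **9**, 199 (1996).
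15. V. V. Podolskii, Perceptrons of large weight. *Probl. Inf. Transm.* **45**, 46 (2009).
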